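# Higher-Order Cumulants Generically Identify Causal Structure and Effects in Polynomial Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order cumulants can reveal causal structure despite hidden variables, but the existing theory depends on linear structural equations. We remove linearity. Consider an acyclic model with arbitrary polynomial mechanisms, possibly non-additive noise, and any number of latent variables in any position. We prove that, for generic parameters, $X$ causes $Y$ exactly when all their joint cumulants are algebraic functions of those containing a bounded number of copies of $X$. As a result, finitely many cumulants generically identify all ancestral relations. We prove more for additive-noise models with parentless confounders and generic mechanisms of degree at least two, where confounders may interact with treatments. There, finitely many cumulants identify the whole graph, including its latent nodes, and every interventional moment is a rational function of finitely many observed cumulants. The last conclusion is false for linear models. It gives root-$n$ estimators of causal effects without instruments or proxies.

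## 1 Introduction

A central question of causal discovery is whether one variable causes another when the two may share hidden causes. The most complete answers concern linear non-Gaussian models with latent variables (Hoyer et al. 2008). For two observed variables and one confounder, Chen et al. (2024) used a few higher-order cumulants to detect an edge and orient it. Their simulations suggested that cumulants remain informative when cubic terms are added, but their theorems cover only the linear case.

Much has been proved since. Rank conditions on cumulants now handle any number of linear confounders (Schkoda, Robeva, and Drton 2024; Chen et al. 2025) and recover the sparsest linear graph (Cai and Hara 2026). Equivalence of linear latent-variable models has been characterized (Dai et al. 2026). Effects in these models are in general determined only up to several candidates (Salehkaleybar et al. 2020), unless a proxy or an instrument is available (Tramontano et al. 2025). Wang and Drton (2023) allow nonlinear confounding, but keep the edges linear and exclude confounded parent-child pairs. For nonlinear edges, Maeda and Shimizu (2021) and Pham, Maeda, and Shimizu (2026) assume that all causes act additively, and the latter orient some confounded edges with the help of further observed variables. Li, Shen, and Pan (2024) assume sublinear mechanisms and jointly Gaussian additive errors. None of these results covers a confounder that interacts with an observed cause.

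This leaves two questions. 1) Do cumulants determine the existence and direction of causal influence in nonlinear models with unrestricted latent structure? 2) Can they also determine the causal effect? We answer both for polynomial mechanisms, for which each observed cumulant depends on finitely many parameters. As in Schkoda et al. (2024), the results hold for generic parameters.

For the first question, write $\mathcal C_{i,j}(X,Y)$ for the joint cumulant of $i$ copies of $X$ and $j$ copies of $Y$. We prove that
$$
X\text{ causes }Y\iff\text{for some }c,\text{ all joint cumulants are algebraic over }\{\mathcal C_{i,j}(X,Y):i\le c\}.\tag{1}
$$
Latent variables may be confounders or mediators, they may cause one another, and noise may enter each equation through any polynomial. The criterion of Chen et al. (2024), which recovers a cumulant of the cause from cross cumulants, is the simplest instance of this asymmetry.

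For the second question, consider
$$
X=g(L)+E_X,\qquad Y=f(X,L)+E_Y,\tag{2}
$$
where $L$ is a vector of independent confounders. If $f$ and $g$ are generic polynomials of degrees at least two, we show that each coefficient of $\mathbb E[Y^r\mid do(X=x)]$ is a rational function of finitely many cumulants of $(X,Y)$. The same holds for any number of observed variables and for joint interventions.

## 2 Preliminary

### 2.1 Polynomial Causal Model with Latent Variables

Let $V_1,\dots,V_m$ be the nodes of a directed acyclic graph, with
$$
V_j=f_j(V_{\mathrm{pa}(j)},S_j).\tag{3}
$$
Each $f_j$ is a real polynomial that depends on $S_j$. The *sources* $S_j$ are independent and have finite moments $\mu_{j,n}=\mathbb E S_j^n$ of all orders. An arbitrary subset $\mathbf X=(X_1,\dots,X_p)$ of the nodes is observed. We say that $X$ *causes* $Y$ if a directed path leads from $X$ to $Y$.

Substitution gives $\mathbf X=F(S)$ for a polynomial map $F$. For a nonzero polynomial $P(x_1,\dots,x_p)$, let
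$$
v_j(P)=\text{the degree of }P\circ F\text{ in }s_j .
$$
The source $S_j$ *moves* $X_k$ if $v_j(x_k)>0$. The model is *faithful* if each observed variable is moved by its own source and by the sources of all its ancestors.

**Definition 2.1.** The noise is *generic* if, for some $N_0$, the moments $\{\mu_{j,n}:j\le m,\ n>N_0\}$ are algebraically independent over $\mathbb Q$.

This condition does not involve the mechanisms, and it allows standardized noise. It holds almost surely under any prior on noise laws for which every finite set of moments has a joint density. For example, give each source the smooth density $1+\sum_{n\ge1}2^{-n}\zeta_nP_n$ on $[0,1]$, where $P_n$ are the shifted Legendre polynomials and all $\zeta_n$ are independent and uniform on $[-1,1]$.

**Definition 2.2.** A *model class* fixes a graph, its observed nodes, and a finite set of monomials for each $f_j$, in which every parent and $S_j$ occur. Each coefficient is either free or fixed at $1$. A member is *generic* if its free coefficients and all its noise moments of positive order are algebraically independent over $\mathbb Q$.

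A class is *full* if:

- every latent variable is parentless, equals its source, and has at least two children;
- every observed variable is $X_k=f_k(V_{\mathrm{pa}(k)})+S_k$, where $f_k$ ranges over all polynomials of degree at most $e_k\ge2$ in the observed and latent parents.

Generic members are faithful, since no cancellation occurs when all coefficients are positive. The graphs of full classes are the canonical graphs of Hoyer et al. (2008), with no further restriction.

### 2.2 Cumulants

Joint cumulants are defined by the formal series
$$
\log\mathbb E e^{uX+wY}=\sum_{i,j}\mathcal C_{i,j}(X,Y)\frac{u^iw^j}{i!\,j!},
$$
and likewise for more variables. Let $\mathbb K_c$ be the field generated by the $\mathcal C_{i,j}(X,Y)$ with $i\le c$, and let $\mathbb K_\infty=\bigcup_c\mathbb K_c$. The moments $\mathbb E[X^iY^j]$ with $i\le c$ generate the same field $\mathbb K_c$.

Let $\mathbf c_K$ be the vector of cumulants of $\mathbf X$ up to order $K$. In a class $\mathcal M$, it is a polynomial function of the coefficients and finitely many noise moments. The Zariski closure $Z_K(\mathcal M)$ of its range is an irreducible variety.

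Distinguishing structures through such varieties and their algebraic dependencies is standard in algebraic statistics (Hollering and Sullivant 2021). So is the notion of rational identifiability (Foygel, Draisma, and Drton 2012).

## 3 Intuition

Take the confounded, non-additive model $X=LE_X$, $Y=XLE_Y$. Its moments are
$$
m_{i,j}=\mathbb E[X^iY^j]=\mathbb E[L^{i+2j}]\;\mathbb E[E_X^{i+j}]\;\mathbb E[E_Y^j].
$$
The ratio $r_{i,j}=m_{i+1,j}/m_{i,j}$ is a function of $i+2j$ times a function of $i+j$. Therefore
$$
r_{i+3,j}\,r_{i,j+2}=r_{i+2,j+1}\,r_{i+1,j+1},
$$
and the moments with at most three copies of $X$ determine all the others. In the opposite direction, moments with at most $c$ copies of $Y$ involve only $c$ moments of $E_Y$, so infinitely many remain free.

The reason is that every source of a cause also reaches its effect, while the effect has a source of its own. The difficulty is to prove that recursions like the one above always exist, even when the sources cannot be recovered. We obtain their linearizations by Gaussian elimination over a division ring of difference operators.

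For effects, return to (2) with a scalar $L$. If $g(L)=L$, we may substitute $L=X-E_X$ into $f$. This exchanges confounder and noise and changes the causal effect.

If $g$ is quadratic, $\mathbb E X^n$ involves $2n$ moments of $L$ but only $n$ moments of $E_X$. Counting algebraically independent cumulants detects these rates and singles out $E_X$. Shifting $E_X$ is an intervention on $X$, so this source can serve as an instrument although it is never observed.

## 4 Proposed Method

All proofs are in the appendix.

### 4.1 Parameters Estimation

We first give a uniqueness theorem for causal effects. Call a model *irreducible* if:

- **(I1)** for $j\ne l$, the vectors $\partial_jF$ and $\partial_lF$ are linearly independent at some point;
- **(I2)** each map $s_j\mapsto F(s)$ is injective outside a finite subset of $\mathbb C$, when the other coordinates are fixed at values algebraically independent over the coefficients.

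For linear $F$, this is the usual requirement that the mixing matrix have no zero or proportional columns.

Call an observed variable $X$ *separated* if:

- **(S1)** its own source, labeled $S_0$, enters additively: $X=f(V_{\mathrm{pa}})+S_0$;
- **(S2)** every other source $S_j$ that moves $X$ has $v_j(x)\ge2$, and some polynomial $H_j$ satisfies $v_j(H_j)>v_j(x)\,v_0(H_j)$.

The last inequality says that the influence of $S_j$ grows faster than its path through $X$ can explain.

**Theorem 4.1.** *Let two irreducible models with generic noise have the same observed cumulants, and let $I$ be a set of observed variables that are separated in both. Then the models have the same observed moments under every intervention $do(X_I=x_I)$. For $X\in I$, they also have the same joint moments of $X$ and the counterfactual vector $\mathbf X(x)$.*

The two models may have different graphs, degrees and numbers of latent variables. In a full class the hypotheses hold generically, and uniqueness yields a formula.

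**Theorem 4.2.** *Fix a full class, a set $I$ of observed variables and a monomial $Q$. Let $\tau$ be any coefficient of the polynomial $x_I\mapsto\mathbb E[Q(\mathbf X)\mid do(X_I=x_I)]$. There are an order $K$ and integer polynomials $g_1,g_2$ such that*
$$
g_2(\mathbf c_K)\,\tau=g_1(\mathbf c_K)\tag{4}
$$
*for every member of the class, and $g_2(\mathbf c_K)$ is not identically zero on the class.*

Wherever $g_2(\mathbf c_K)\neq0$, inserting sample cumulants into (4) gives a root-$n$ consistent, asymptotically normal estimator, by the delta method. This condition involves only observable quantities.

### 4.2 Identifiability

For the existence and direction of causal influence, we need neither irreducibility nor additive noise. Define
$$
\mathcal R_{X\to Y}=\min_{c\ge0}\ \operatorname{trdeg}(\mathbb K_\infty/\mathbb K_c).
$$
This counts the joint cumulants that remain free once those with boundedly many copies of $X$ are given. It depends only on the law of $(X,Y)$.

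**Theorem 4.3.** *In every faithful model (3) with generic noise, and for all distinct observed $X,Y$,*
$$
\mathcal R_{X\to Y}=\begin{cases}0&\text{if }X\text{ causes }Y,\\ \infty&\text{otherwise.}\end{cases}
$$

This proves (1). The pair $(\mathcal R_{X\to Y},\mathcal R_{Y\to X})$ distinguishes the two causal directions from each other and from pure confounding. The next theorem shows that finitely many cumulants suffice.

**Theorem 4.4.** *For every finite list of classes on the same observed variables, there is an order $K$ with the following properties.*

*(a) Classes in the list with the same $Z_K$ have the same ancestral relations among the observed variables.*

*(b) Full classes in the list with the same $Z_K$ are identical up to relabeling the latent variables. In particular, they have the same edges and the same number of latent variables.*

*(c) Suppose that each class has at most $q$ free coefficients, and that its generic members are irreducible with $\sum_j\max_kv_j(x_k)\le D$. Then $K=(D+1)\big(q+(D+1)^4\big)$ suffices in (a).*

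The list may consist of all classes with a bounded number of nodes and bounded degrees.

### 4.3 Learning Algorithm

Given such a list and $n$ independent observations, proceed as follows.

1. Compute the varieties $Z_K$ by elimination, increasing $K$ until (a) and (b) hold.
2. Compute the sample cumulants $\hat{\mathbf c}_K$.
3. Among the classes whose variety is within distance $n^{-1/4}$ of $\hat{\mathbf c}_K$, select one whose variety has the smallest dimension.
4. Report its ancestral relations. If the list consists of full classes, also report its graph and estimate effects by (4).

**Corollary 4.5.** *Suppose the data come from a class in the list. Outside the zero set of one nonzero polynomial in the coefficients and finitely many noise moments, the reported structure is correct with probability $1-O(n^{-r})$ for every $r$.*

## 5 Discussion and Conclusion

The asymmetry that cumulants reveal in linear models persists in all faithful polynomial models with generic noise, whatever the latent structure. In full classes, nonlinearity also removes the ambiguity of causal effects.

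Assumptions of each kind used here are needed. Without a restriction on mechanisms, conditional quantiles represent any bivariate law in both directions (Hyvärinen and Pajunen 1999). Without a condition on the noise, linear Gaussian models are counterexamples. Without $e_k\ge2$, the exchange in Section 3 contradicts Theorem 4.2.

The results have three limits. First, they are generic and do not certify a particular named noise law. Second, they do not exclude a fit by special parameters of a higher-dimensional class, which is why step 3 minimizes dimension. Third, the orders are large and the algorithm is not efficient, and we report no simulations. Finding the smallest sufficient orders is the natural next problem.

## Appendix A: Proofs

### A.1 Notation and a Lemma on Generic Noise

Sections A.1–A.3 also apply to *formal* models. These have complex coefficients and arbitrary complex moments with $\mu_{j,0}=1$, and expectation is defined by $\mathbb E\prod_jS_j^{n_j}=\prod_j\mu_{j,n_j}$.

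For a polynomial $P$, put
$$
\lambda(P)=\mathbb E[P(\mathbf X)],\qquad\Psi_j(P)=\mathbb E[P(\mathbf X)\mid S_j=s]\in\mathbb C[s],\qquad\Psi=(\Psi_j)_j .
$$
Thus $\Psi_j$ integrates out every source except $S_j$, and $\deg\Psi_j(P)\le v_j(P)$.

For a subfield $k\subset\mathbb C$, let $\Omega_{\mathbb C/k}$ be the space of Kähler differentials. Numbers are algebraically independent over $k$ exactly when their differentials are linearly independent (Eisenbud 1995, Theorem 16.14).

**Lemma A.1.** *Let the noise be generic, and let $k$ be a finitely generated field containing the coefficients of the model.*

*(a) For all large $N$, the moments of order above $N$ are algebraically independent over $k_N=k(\mu_{j,n}:n\le N)$.*

*(b) There is a linear map $\iota:\bigoplus_j\mathbb C[s]\to\Omega_{\mathbb C/k}$ with finite-dimensional kernel such that $d\lambda(P)=\iota\Psi(P)$ for all $P$ with coefficients in $k$.*

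*Proof.* (a) The transcendence degree of $k_N$ over $\mathbb Q(\mu_{j,n}:N_0<n\le N)$ is finite and nonincreasing in $N$, so it is eventually constant. From then on, $\operatorname{trdeg}(k_{N'}/k_N)=m(N'-N)$ for all $N'>N$.

(b) Send $s^n$ in the $j$th summand to $d\mu_{j,n}$. The identity is the Leibniz rule. By (a), $\iota$ is injective on the span of the monomials of degree above $N$. ∎

For such an $N$, choose sets $T_j$ of $N+1$ distinct points. A Vandermonde system gives weights on $T_j$, not necessarily positive, that reproduce $\mu_{j,0},\dots,\mu_{j,N}$. We call the resulting formal noise a *grid version*. By (a):

> **(G)** A polynomial over $k$ in the noise moments that vanishes at the true noise also vanishes at every grid version.

### A.2 Proof of Theorem 4.1

For a finite-dimensional space $W$ of polynomials, let $v_j(W)$ be the maximum of $v_j$ on $W$. Let $W^n$ be the span of all products of $n$ elements of $W$.

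**Lemma A.2.** *Let the model be irreducible with generic noise, and let $W$ contain $1,x_1,\dots,x_p$. Then the codimension of $\Psi(W^n)$ in $\bigoplus_j\mathbb C[s]_{\le nv_j(W)}$ is bounded in $n$.*

*Proof.* Let $k$ also contain the coefficients of a basis of $W$. Take a grid version whose points are algebraically independent over $k$, and denote its map by $\tilde\Psi$. Applying (G) to minors gives $\dim\Psi(W^n)\ge\dim\tilde\Psi(W^n)$.

A *grid line* is a line on which one coordinate varies and the others are fixed at grid values. Its image under $F$ is an irreducible curve. We claim that distinct grid lines $\ell,\ell'$ have distinct images.

Let $\ell$ have direction $j$. For some $l\ne j$, its $l$th coordinate $t$ is not a fixed coordinate of $\ell'$. The curve $F(\ell')$ is defined over the field generated by $k$ and the grid values other than $t$, and $t$ is transcendental over that field. If $F(\ell)=F(\ell')$, then $F$ therefore maps the whole $(s_j,s_l)$-plane through $\ell$ into this curve. The remaining coordinates are algebraically independent over $k$, so $\partial_jF$ and $\partial_lF$ are dependent everywhere. This contradicts (I1).

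The weights on each $T_j$ sum to one, so some grid point has all its weights nonzero. Let $\Gamma$ be the union of the images of the $m$ grid lines through it. Choose a polynomial $B$ that vanishes on the images of all other grid lines and on no component of $\Gamma$. Then $B\in W^b$ for some $b$.

For $P\in W^{n-b}$, the polynomial $\tilde\Psi_j(BP)$ is a nonzero constant times the restriction of $(BP)\circ F$ to the $j$th chosen line. Hence
$$
\dim\tilde\Psi(W^n)\ge\dim\big(W^{n-b}|_\Gamma\big).
$$
By (I2), $W$ embeds $\Gamma$ as a reduced curve of degree $\delta=\sum_jv_j(W)$. A general linear projection maps this curve birationally to a plane curve of degree $\delta$. Counting polynomials on the plane curve gives, for $n\ge\delta$,
$$
\dim\big(W^n|_\Gamma\big)\ge\binom{n+2}2-\binom{n-\delta+2}2=n\delta-\frac{\delta(\delta-3)}2.\tag{5}
$$
The target space has dimension $n\delta+m$. ∎

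Primes now refer to the second model of Theorem 4.1.

**Lemma A.3.** *(a) The space $\Psi'(\ker\Psi)$ is finite-dimensional.*

*(b) Given nonzero polynomials $P_1,\dots,P_r$, put $w_j=(v_j(P_1),\dots,v_j(P_r))$ and define $w_j'$ likewise. On every ray from the origin, the sum of the $w_j$ on that ray equals the sum of the $w'_j$ on it.*

*Proof.* (a) Let $k$ contain the coefficients of both models. Since $\lambda=\lambda'$, Lemma A.1(b) and linearity give $\iota\Psi=\iota'\Psi'$. Thus $\Psi'(\ker\Psi)\subset\ker\iota'$.

(b) By (a) and its symmetric version, $\dim\Psi(W^n)-\dim\Psi'(W^n)$ is bounded. Lemma A.2 then gives $\sum_jv_j(W)=\sum_jv_j'(W)$.

For $\alpha,\beta\in\mathbb N^r$, apply this to the span of $1,x_1,\dots,x_p,\prod_iP_i^{t\alpha_i}$ and $\prod_iP_i^{t\beta_i}$. Divide by $t$ and let $t\to\infty$. This shows that $\sum_j\max(w_j\cdot\alpha,w_j\cdot\beta)$ is the same in both models. Using $|a-b|=2\max(a,b)-a-b$, we get
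$$
\sum_j|w_j\cdot\gamma|=\sum_j|w'_j\cdot\gamma|
$$
for all integer vectors $\gamma$, and hence for all real ones. At a general point of a hyperplane $w^\perp$, the gradient of the left side jumps by twice the sum of the $w_j$ parallel to $w$. Since all entries are nonnegative, parallel vectors lie on the same ray. ∎

Fix $X\in I$ and put $d_j=v_j(x)$.

**Step 1: $v_0=v_0'$.** Apply Lemma A.3(b) to a list containing $x$, all $H_j$, all $H_j'$ and an arbitrary nonzero $P$. By (S2), no other $w_j$ lies on the ray of $w_0$, so the sum on that ray has $x$-coordinate $1$. On every other ray this coordinate is $0$ or at least $2$. The same holds in the second model. Hence $w_0=w_0'$, and so $v_0(P)=v_0'(P)$.

**Step 2: an operator that encodes interventions.** Write $X=U+S_0$. Neither $U$ nor $\mathbf X(x)$ involves $S_0$. Put $\varphi(z)=\mathbb Ee^{zU}$, and define polynomials $P_{(r)}(x)$ by the formal series
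$$
\sum_{r\ge0}z^rP_{(r)}(x)=\frac{\mathbb E[e^{zU}P(\mathbf X(x))]}{\varphi(z)}=\frac{\mathbb E[e^{zX}P(\mathbf X(x))]}{\mathbb Ee^{zX}}.\tag{6}
$$
Their degrees are at most $v_0(P)$, and $(x^aP)_{(r)}=x^aP_{(r)}$.

Define $\pi(P)=\sum_r\partial^rP_{(r)}$, where $\partial=d/dx$. Taylor expansion of $P(\mathbf X(s+U))$ in $U$ gives
$$
\Psi_0=\varphi(\partial)\,\pi .
$$
The operator $\varphi(\partial)$ preserves degrees, and $\pi$ fixes every polynomial in $x$ alone.

We need one elementary fact. Let $\Delta_0,\Delta_1,\dots$ be polynomials of bounded degree, not all zero, and put $t=\max_r(\deg\Delta_r-r)$. Then
$$
\deg\sum_r\partial^r(x^a\Delta_r)=a+t\quad\text{for all large }a.\tag{7}
$$
Indeed, each of the finitely many maximizing $r$ contributes to the coefficient of $x^{a+t}$ a polynomial in $a$ of degree exactly $r$. Their sum is a nonzero polynomial. In particular, $\pi$ determines all the $P_{(r)}$.

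**Step 3: $\pi=\pi'$.** Suppose that, for some $Q$, the differences $\Delta_r=Q'_{(r)}-Q_{(r)}$ are not all zero. Set $G_a=x^aQ-\pi(x^aQ)$. For a constant $C_0$ and all large $a$,
$$
\Psi_0(G_a)=0,\qquad\deg\Psi_j(G_a)\le d_ja+C_0\ \ (j\ne0),\qquad\deg\Psi_0'(G_a)=a+t.
$$
The last equality follows from (7).

Choose $h\ge\max_kv_0(x_k)$ divisible by every positive $v_0(H_j)$. Let $W$ be spanned by $1,x_1,\dots,x_p$ and one power of each $H_j$. The exponent is $h/v_0(H_j)$ if $v_0(H_j)>0$, and $d_jh+1$ otherwise. Then
$$
v_0(W)\le h,\qquad v_j(W)\ge d_jh+1\quad(j\ne0).
$$
For $d_j>0$ the second inequality follows from (S2). For $d_j=0$ it holds because, by (I2), every source moves some observed variable.

Let $C$ bound the codimension in Lemma A.2. Take $C+1$ consecutive values of $a$, starting at $nh+|t|+1$. For large $n$, all the corresponding $\Psi(G_a)$ lie in $\bigoplus_j\mathbb C[s]_{\le nv_j(W)}$. Hence some nontrivial combination $G$ of these $G_a$ and some $\tilde G\in W^n$ satisfy $\Psi(G-\tilde G)=0$.

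The polynomials $\Psi_0'(G_a)$ have distinct degrees, all above $nh$. By Step 1, $\deg\Psi'_0(\tilde G)\le nh$. Therefore $\deg\Psi_0'(G-\tilde G)>nh$. Since $n$ is arbitrarily large, this contradicts Lemma A.3(a).

Thus all $P_{(r)}$ agree. By (6), the joint moments of $X$ and $\mathbf X(x)$ agree.

**Step 4: joint interventions.** Add a constant $u$ to the equation of $X$. The mean of $P$ becomes
$$
\mathbb E[\Psi_0(P)(S_0+u)]=\mathbb E[\pi(P)(X+u)].\tag{8}
$$
So the two shifted models have the same moments. Shifting preserves all hypotheses of the theorem. Repeating the argument, the models agree under every joint shift of the equations in $I$.

Conversely, (8) for all $u$ determines $\pi$, because the map $g\mapsto\mathbb E g(X+\cdot)$ is injective on polynomials. It therefore determines $P_{(0)}(x)=\mathbb E[P(\mathbf X)\mid do(X=x)]$. This deduction uses only (S1). Hence the two models under $do(X=x)$ agree under all joint shifts of $I\setminus\{X\}$. Induction on $|I|$ completes the proof. ∎

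### A.3 Proof of Theorem 4.2

We first show that a generic member of a full class, real or formal, is irreducible and that all its observed variables are separated. Say that a source *feeds* $X_k$ if it is $S_k$ or a latent parent of $X_k$.

**Condition (I1).** Given two sources, choose distinct observed variables that they feed. This is possible because each latent variable has two children. Set all free coefficients to zero except the linear terms for the chosen latent edges. The two Jacobian columns are then independent, so they are independent for generic coefficients.

**Condition (I2).** This is clear for the source of an observed variable. For a latent $L$, let $\theta_1,\theta_2$ be the coefficients of the monomial $L$ in the equations of its first two children in a causal order. Let $k_1$ be generated by the other coefficients and the fixed coordinates. As functions of $L=s$, the two children are
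$$
\theta_1s+p_1(s),\qquad\theta_2s+p_2(s),\qquad p_1\in k_1[s],\quad p_2\in k_1[\theta_1,s].
$$
If $F(s)=F(s')$ with $s\ne s'$, then $\theta_1,\theta_2\in k_1(s,s')$. Since $\theta_1,\theta_2$ are algebraically independent over $k_1$, both $s$ and $s'$ are algebraic over $k_1(\theta_1,\theta_2)$. The set of such pairs is thus countable and constructible, hence finite.

**Condition (S2).** The coefficients of $f_k$ are algebraically independent over all other parameters. So distinct terms of $f_k$ never cancel when we compute degrees. It follows that every source other than $S_k$ that moves $X_k$ has $v_j(x_k)\ge e_k\ge2$.

Define
$$
m_k(x)=\mathbb E[X_k\mid do(\mathbf X_{-k}=x_{-k})],\qquad\rho_k=x_k-m_k(x).
$$
Let $\delta_{jk}$ be the maximum of $v_j(x_a)$ over the observed parents $X_a$ of $X_k$, or $0$ if there are none. With multi-indices $\alpha$ for observed parents and $\beta$ for latent parents,
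$$
\rho_k(\mathbf X)=\sum_{\beta\ne0,\ |\alpha|+|\beta|\le e_k}\theta_{\alpha\beta}\,\mathbf X^\alpha\,(L^\beta-\mathbb EL^\beta)+S_k-\mathbb ES_k.\tag{9}
$$
Every term has $|\alpha|\le e_k-1$. For each latent parent $L$, the terms $L$ and $X_a^{e_k-1}L$ occur. Consequently,
$$
S_j\text{ feeds }X_k\iff v_j(\rho_k)>(e_k-1)\,\delta_{jk}.\tag{10}
$$

Now let $X$ have source $S_0$, and let another source $S_j$ move $X$. If $S_j$ moves an observed $X_k$ that is neither $X$ nor a descendant of $X$, take $H_j=x_k$.

Otherwise $S_j$ is a latent variable whose first child is $X$. Let $X_k$ be its second child. The observed parents of $X_k$ depend on $S_j$ and $S_0$ only through $X$, so $\delta_{jk}=v_j(x)\delta_{0k}$. By (10),
$$
v_j(\rho_k)>(e_k-1)\,v_j(x)\,\delta_{0k}\ge v_j(x)\,v_0(\rho_k).
$$
So we may take $H_j=\rho_k$.

**Rationality.** Fix a generic member, and let $\mathbb K$ be the field generated by its observed cumulants. Let $\sigma$ be an automorphism of $\mathbb C$ that fixes $\mathbb K$ pointwise. Applying $\sigma$ to all parameters gives a formal generic member with the same observed cumulants.

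The quantity $\tau$ is an integer polynomial in the parameters, so its value in the new model is $\sigma(\tau)$. Theorem 4.1 gives $\sigma(\tau)=\tau$. The fixed field of $\operatorname{Aut}(\mathbb C/\mathbb K)$ is $\mathbb K$, so $\tau\in\mathbb K$.

Thus (4) holds at this member, with $g_2(\mathbf c_K)\ne0$. Its parameters are algebraically independent, so (4) is a polynomial identity and holds for every member. ∎

### A.4 Proof of Theorem 4.3

By faithfulness, $X$ causes $Y$ exactly when every source that moves $X$ also moves $Y$. Let $k$ be the field generated by the coefficients.

**1) Suppose that some $S_j$ moves $X$ but not $Y$.** Let $d=v_j(x)$, and let $A$ be the leading coefficient of $X$ in $S_j$. It is a nonzero polynomial in the other sources.

Fix $c$ and take $N\ge cd$ as in Lemma A.1. The field $\mathbb L$ generated by $k_N$ and all moments of the other sources contains $\mathbb K_c$. Moreover,
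$$
\mathbb EX^n=\mathbb E[A^n]\,\mu_{j,dn}+(\text{an }\mathbb L\text{-linear combination of lower moments of }S_j).
$$
Let $s^\gamma$ be the leading monomial of $A$ in a graded order. For $n>N$, view $\mathbb E[A^n]$ as a polynomial over $k_N$ in the moments of order above $N$. Only the leading monomial of $A^n$ contributes to the term $\prod_{l:\gamma_l>0}\mu_{l,n\gamma_l}$, so $\mathbb E[A^n]\ne0$.

Each $\mathbb EX^n$ with $n>N$ therefore involves a new independent moment. These numbers are algebraically independent over $\mathbb L$, which gives $\mathcal R_{X\to Y}=\infty$.

**2) Suppose that every source that moves $X$ moves $Y$.** Discard the sources that move neither. Put $d_j=v_j(y^2)>0$, and let $A_j$ be the leading coefficient of $Y^2$ in $S_j$. It is the square of a nonzero real polynomial.

Let $Q$ range over the monomials $x^i$ and $x^iy$. Every monomial in $x,y$ has the form $y^{2a}Q$. For $l\in\mathbb Z$, define the *basic sequence*
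$$
b_{j,Q,l}(a)=\text{the coefficient of }s^{d_ja+l}\text{ in }\Psi_j(y^{2a}Q),\qquad a\ge0.
$$
Call a sequence on an integer half-line $a\ge a_0$ *tame* if it is a quotient of two polynomials over $\mathbb Q$ in finitely many shifts of basic sequences. We require that all these shifts are defined, and that the denominator is nonzero, on the entire half-line.

**Lemma A.4.** *A tame sequence with infinitely many zeros vanishes on its entire half-line.*

*Proof.* It suffices to treat the numerator $g$. Suppose $g(a_1)\ne0$. Choose $N$ in Lemma A.1 so large that $g(a_1)$ involves only moments of order at most $N$. Take a real grid version on which all $A_j$ are positive, and let $\tilde g$ be the resulting sequence. Then $\tilde g(a_1)=g(a_1)\ne0$. By (G), every zero of $g$ is a zero of $\tilde g$.

Fix the sources other than $S_j=s$ at a grid point $t$. Then
$$
Y^{2a}=A_j(t)^a\,s^{d_ja}\,\big(1+\epsilon(1/s)\big)^a,
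$$
where $\epsilon$ is a polynomial with $\epsilon(0)=0$. By the binomial theorem, the coefficient of $s^{d_ja+l}$ in $Y^{2a}Q(X,Y)$ is $A_j(t)^a$ times a polynomial in $a$. This formula holds for every $a\ge0$.

Hence $\tilde g(a)=\sum_ip_i(a)\beta_i^a$ on the entire half-line, with finitely many distinct $\beta_i>0$ and polynomials $p_i$ that are not all zero. The nonzero term with the largest base dominates. So $\tilde g$, and therefore $g$, has finitely many zeros. ∎

Next we adapt Hilbert's construction of skew Laurent series (see Lam 2001). Consider arrays $T(a,n)$, with $a\in\mathbb Z$ and $n\ge n_T$, such that:

- $T(a,n)=0$ whenever $a<n-h_T$, for some constant $h_T$;
- every diagonal $n\mapsto T(n+l,n)$ is tame on the same half-line $n\ge n_T$.

Identify two arrays if their columns agree for all large $n$. The product
$$
(TT')(a,n)=\sum_{n'}T(a,n')\,T'(n',n)
$$
is defined for $n\ge\max(n_{T'},n_T+h_{T'})$. Each of its diagonals is a finite sum of products of shifted diagonals. The arrays therefore form a ring $\mathcal D$.

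**Lemma A.5.** *$\mathcal D$ is a division ring.*

*Proof.* Let $T\ne0$. Multiplying by an invertible shift, we may assume that its first nonzero diagonal is the main one. By Lemma A.4, $T(n,n)\ne0$ for all $n\ge n_0$, for some $n_0$. On indices at least $n_0$, the array is lower triangular with nonzero diagonal, so it has a lower triangular inverse.

The $(n+l,n)$ entry of the inverse is a fixed rational expression in the entries with indices between $n$ and $n+l$. Its denominator is a product of diagonal entries. So every diagonal of the inverse is tame on $n\ge n_0$. ∎

For $a,n\ge0$, let $M_Q(a,n)$ be the row vector, indexed by pairs $(j,r)$ with $0\le r<d_j$, of the coefficients of $s^{d_jn+r}$ in $\Psi_j(y^{2a}Q)$. It vanishes for $n>a+h_Q$, where $h_Q=\max_jv_j(Q)$. Its diagonals are shifts of basic sequences. Restricted to $n\ge h_Q$ and extended by zero to $a<0$, it defines a row vector over $\mathcal D$ of length $\sum_jd_j$.

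Choose $Q_1,\dots,Q_u$ whose rows form a basis of the left $\mathcal D$-span of all the $M_Q$. Stack these rows into a matrix $M$. It has a right inverse $G$ over $\mathcal D$. Put $\Pi=\mathrm{Id}-GM$. Then $M\Pi=0$, and so
$$
M_Q\Pi=0\quad\text{over }\mathcal D,\text{ for every }Q.\tag{11}
$$
As it stands, (11) concerns columns beyond a threshold that may depend on $Q$. We now remove this dependence.

Fix representatives of $M$ and $G$. Choose $n_1$ so large that $GM$ is defined on all columns $n\ge n_1$, and that $n_1\ge h_M+h_G$, where we take $h_M,h_G\ge0$. For any $Q$ and $l$, the entries of
$$
n\longmapsto\sum_{n'}M_Q(n+l,n')\,\Pi(n',n)
$$
are tame on $n\ge\max(n_1,-l)$, because the entries of $M_Q$ that appear are basic sequences evaluated at $n+l\ge0$. By (11) they vanish for large $n$. By Lemma A.4 they vanish on the entire half-line.

Thus, for every $Q$, every $a\ge0$ and every $n\ge n_1$,
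$$
M_Q(a,n)=\sum_{a'\ge n_1-h_M}\kappa(a')\,M(a',n),\qquad\kappa(a')=\sum_{n'}M_Q(a,n')\,G(n',a').
$$
The row vector $\kappa(a')$ does not depend on $n$, and it vanishes for $a'>a+h_Q+h_G$. In other words,
$$
\deg\Psi_j\Big(y^{2a}Q-\sum_{a',i}\kappa_i(a')\,y^{2a'}Q_i\Big)<d_jn_1\quad\text{for all }j.
$$

Let $c$ be the largest $x$-degree among $Q_1,\dots,Q_u$. We have shown that $\Psi(\mathbb C[x,y])$ is finite-dimensional modulo the images of the monomials of $x$-degree at most $c$. By Lemma A.1(b), $\operatorname{trdeg}(k\mathbb K_\infty/k\mathbb K_c)$ is finite. Since $k$ is finitely generated, $\operatorname{trdeg}(\mathbb K_\infty/\mathbb K_c)$ is finite too. A finite transcendence basis lies in some $\mathbb K_{c'}$ with $c'\ge c$, and hence $\mathcal R_{X\to Y}=0$. ∎

### A.5 Proof of Theorem 4.4

If two classes have different varieties at one order, they differ at every higher order. Since the list is finite, it suffices in (a) and (b) to treat two classes whose varieties agree at all orders. The cumulants of their generic members then satisfy exactly the same polynomial relations over $\mathbb Q$.

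**(a)** These relations determine every $\mathcal R_{X\to Y}$. Apply Theorem 4.3.

**(b)** Matching the cumulants defines an isomorphism between two countable subfields of $\mathbb C$. It extends to an automorphism of $\mathbb C$. Applying it to one member, we obtain two formal generic members with equal cumulants.

By Theorem 4.1 and Section A.3, they have the same polynomials $m_k$ and $\rho_k$. The variables occurring in $m_k$ are the observed parents of $X_k$. If there are any, then $\deg m_k=e_k$.

Apply Lemma A.3(b) to a list containing all $x_k$ and $\rho_k$. Criterion (10) is homogeneous, so the ray of $w_j$ determines which variables $S_j$ feeds, by the same rule in both models.

We now enlarge the list so that two latent variables $L,L'$ of one model with the same children lie on different rays. Let $X_i,X_k$ be their first two children. By symmetry, we may put
$$
d=v_L(x_i)=v_{L'}(x_i),\qquad d'=v_L(\rho_k)=v_{L'}(\rho_k).
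$$
By induction along the causal order, every observed variable moved by $L$ has a constant leading coefficient in $L$. Indeed, this coefficient is the top-degree part of its mechanism, evaluated at the leading coefficients of the inputs of highest degree. Call it $\xi_L$ for $X_i$.

The number $\delta_{Lk}$ is $0$ or at least $2$. In (9), the terms of highest degree in $L$ come from $L^{e_k}$ in the first case. In the second case they come from monomials $\mathbf X^\alpha L$ with $|\alpha|=e_k-1$ that use only parents of degree $\delta_{Lk}$. So the leading coefficient $\eta_L$ of $\rho_k$ is also constant. It is a nonzero linear form in those coefficients of $f_k$ whose monomials contain $L$ and no other latent variable.

It follows that the polynomial
$$
\eta_L^{d}\,x_i^{d'}-\xi_L^{d'}\,\rho_k^{d}
$$
has degree less than $dd'$ in $L$. Its degree in $L'$ is exactly $dd'$, because $\eta_{L'}$ involves coefficients absent from $\xi_L,\xi_{L'},\eta_L$. Add these polynomials, for both models, to the list.

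Now each latent variable occupies a ray of its own. Lemma A.3(b) gives a bijection between the latent variables of the two models that preserves children and the vectors $w_j$. Finally, if $X_k$ has only latent parents, then $e_k=v_L(x_k)$ for any such parent $L$. So these degrees agree as well.

**(c)** For a set $B$ of observed variables, let $W_B$ be spanned by $1,x_1,\dots,x_p$ and the powers $x_k^{D+1}$ with $k\in B$. Put $\delta_B=\sum_jv_j(W_B)\le D(D+1)$.

The remainder of $\delta_B$ modulo $D+1$ is the sum of $\max_kv_j(x_k)$ over the sources that move no variable of $B$. Hence $X$ causes $Y$ exactly when the remainders for $\{Y\}$ and $\{X,Y\}$ agree. If two classes have different ancestral relations, we may therefore assume $\delta_B>\delta'_B$ for some $B$.

Let $n=q+(D+1)^4$. The means of the monomials in $W_B^n$ are polynomials in $\mathbf c_K$. In the second class, their transcendence degree over $\mathbb Q$ is at most $q+n\delta'_B$, which bounds the number of parameters involved.

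In the first class, it is at least the rank of their Jacobian in the noise moments, evaluated at a generic point mass. There $\Psi$ is restriction to the curve $\Gamma$ of Lemma A.2, and the Jacobian omits only the $m\le\delta_B$ constant terms. By (5), the rank is at least
$$
n\delta_B-\delta_B^2>q+n\delta'_B.
$$
So the two varieties $Z_K$ differ. ∎

### A.6 Proof of Corollary 4.5

Let $\mathcal M$ be the true class. For each listed $\mathcal M'$ with $Z_K(\mathcal M)\not\subset Z_K(\mathcal M')$, choose a polynomial that vanishes on $Z_K(\mathcal M')$ but not on $Z_K(\mathcal M)$. Their product, composed with the parametrization of $\mathcal M$, is a nonzero polynomial. Outside its zero set, $\mathbf c_K$ has positive distance from every such $Z_K(\mathcal M')$.

All moments are finite, and cumulants are locally Lipschitz functions of moments. Rosenthal's and Markov's inequalities therefore give $\|\hat{\mathbf c}_K-\mathbf c_K\|\le n^{-1/4}$ with probability $1-O(n^{-r})$ for every $r$.

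On this event, for large $n$, step 3 retains exactly the classes whose variety contains $Z_K(\mathcal M)$. The varieties are irreducible, so those of smallest dimension equal $Z_K(\mathcal M)$. Theorem 4.4 completes the proof. ∎
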